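# Minimizing Weighted AoI in Heterogeneous Multichannel Wireless Networks Is Undecidable and APX-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Status updates over heterogeneous unreliable channels are usually scheduled by optimizing a surrogate, such as a second-order model or an index relaxation. We ask whether the surrogate can be replaced by an exact method, or by an efficient method of arbitrary accuracy. The answer is negative already for the weighted sum of average Age of Information (AoI), with known success probabilities in $[1/4,1]$, full feedback, and no throughput or AoI constraints. When the numbers of nodes and channels are part of the input, it is undecidable whether the optimum is strictly below a given rational number. It is also NP-hard to approximate the optimum within some constant factor larger than one. Moreover, there is one fixed network in which no computable map from ages to matchings is optimal. The constructions use both perfect and lossy links.

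**Keywords:** wireless networks, age of information, scheduling, undecidability, hardness of approximation

## 1 INTRODUCTION

A base station that collects status updates must decide in every slot which sensor transmits on which channel. When each node–channel pair has its own success probability, these decisions determine both throughput and freshness. Wang and Hou [1] formulate the task as a network utility maximization (NUM) problem. Their TSDM policy optimizes a second-order approximation of AoI, and its optimality theorem concerns that approximation in node-homogeneous systems. The partial-index policy [2] solves a relaxation and has asymptotic guarantees. The goal behind both approaches is to optimize the true AoI of an arbitrary heterogeneous network.

This paper shows that no general method does so, even for the linear utility that sums weighted AoIs.

The main difficulty is that this problem has no side constraints. A reduction can only discourage an action by a finite cost, and a sufficiently old node is worth any finite cost. Large ages are the only unbounded memory in the system, so the reduction cannot steer its own memory.

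We therefore let the channel noise write a computation. Small subnetworks follow their own optimal policy, which we determine exactly, and their channel usage reveals comparisons between ages. A second group of nodes reads this usage and checks whether the noise has spelled out a halting computation. If it has, the scheduler can save a small cost. We prove that any attempt to obtain this saving in another way costs more than it gains.

Our results are the following. All networks have rational weights and rational success probabilities in $[1/4,1]$.

- With the numbers of nodes and channels in the input, no algorithm decides whether the optimal weighted AoI is strictly below a given rational number. Consequently, no effectively constructed system of polynomial inequalities, in moments of any finite order, gives the optimum for all networks.
- In one fixed network, no computable map from ages to matchings is optimal. This covers all computable index, threshold and max-weight policies that depend only on ages.
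- With the number of channels in the input, weighted AoI minimization has no polynomial-time approximation scheme unless P = NP. The same holds for the problem with soft throughput constraints in [1].

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 decomposes the cost by pricing channel use. Sections 5–7 construct the network. Section 8 proves the first two results, and Section 9 proves the third. Section 10 concludes.

## 2 RELATED WORK

Kadota et al. [3, 4] prove the optimality of greedy scheduling in symmetric single-channel networks and give constant-factor policies for asymmetric ones. Their argument for randomized policies extends to matchings and gives a factor of two. Pan et al. [5] find the optimal policy for one source with two different channels. Guo et al. [6] introduce the second-order framework, which Wang and Hou [1, 7] apply to throughput and AoI jointly. These works do not determine the true optimum of a general heterogeneous network.

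He et al. [8] and Kuo [9] prove NP-hardness for age problems with a finite set of packets. With identical perfect channels, weighted AoI minimization is essentially the data broadcast problem. Bar-Noy et al. [10] prove NP-hardness of a generalization of it, and Kenyon et al. [11] give an approximation scheme for a constant number of channels. General restless bandits with finitely many states are PSPACE-hard [12], but that reduction does not use age dynamics.

Undecidability is known for partially observed decision processes [13] and for the stability of queueing networks under a prescribed policy [14]. In our problem the state is fully observed and the policy is unrestricted. For fully observed decision processes with accumulated weights, Piribauer and Baier [15] prove hardness relative to an open problem on linear recurrences.

We use several existing ideas. Pricing channel use goes back to Whittle [16]. Encoding graph coloring by periods and the Chinese remainder theorem follows [10]. The machines are Minsky's [17], and checking their steps with clocks of different slopes is standard for hybrid automata [18]. The new ingredients are an exactly solvable AoI subnetwork that makes such comparisons and an embedding of the checker that uses only weights and success probabilities.

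## 3 SYSTEM MODEL

We use the model of [1], with $N$ nodes and $M<N$ channels. In slot $t$ the base station chooses a matching $k(t)$, which gives each channel to exactly one node and each node at most one channel. A transmission of node $i$ on channel $j$ succeeds independently with probability $p_{ij}\in(0,1]$. A policy may use the whole history and may randomize.

Let $Z_i(t)$ indicate a delivery by node $i$. The node *misses* slot $t$ if $Z_i(t)=0$, whether or not it is scheduled. Its age starts at $a_i(1)=1$ and satisfies $a_i(t+1)=1+(1-Z_i(t))a_i(t)$. Its throughput and AoI are
$$
m_i=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E Z_i(t),\qquad
h_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E a_i(t).
$$
The NUM problem maximizes $\sum_iU_i(m_i,h_i)$. We study two instances.

**Example 1 (Weighted AoI).** Given weights $w_i>0$, minimize $J=\sum_iw_ih_i$. We write $J^*$ for the infimum over all policies.

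**Example 2 (Soft throughput constraints [1]).** Given targets $q_i$ and a constant $L>0$, minimize $\sum_i\big(h_i+L(q_i-m_i)^+\big)$.

A policy is *age-based* if $k(t)=\kappa(a(t))$ for a fixed map $\kappa$. The age vector is the state of the decision process in Example 1, so these are its deterministic stationary policies.

## 4 PRICING CHANNEL USE

In this section, we reduce to stationary processes and introduce two kinds of nodes whose optimal behavior is explicit.

A *stationary schedule* is a stationary process $(k(t),Z(t))_{t\in\mathbb Z}$ in which, given the past and $k(t)$, transmissions succeed independently with probabilities $p_{ij}$. We always require finite mean ages.

**Lemma 1.** *For every policy with finite AoIs, there is a stationary schedule with $\mathbb EZ_i(0)\ge m_i$ and $\mathbb Ea_i(0)\le h_i$ for all $i$. If the policy is age-based with map $\kappa$, the schedule satisfies $k(t)=\kappa(a(t))$ almost surely.*

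*Proof.* View the process from a uniformly random slot in $\{1,\dots,T\}$. Let $T\to\infty$ along a subsequence on which the probabilities of all finite patterns converge. The limit is stationary. The channel law is a family of linear identities among these probabilities, so it is preserved.

The variable $\min(a_i(0),l)$ depends only on the previous $l$ slots. Hence its mean is at most $h_i$, and we let $l\to\infty$. On the event that all ages are at most $l$, the relation $k(0)=\kappa(a(0))$ also concerns a finite pattern, so it is preserved too. ∎

The same argument applies to pattern frequencies on a typical sample path, by the strong law for martingales. Our results therefore also hold for the pathwise averages used in [1].

For a stationary schedule, write $m_i=\mathbb EZ_i(0)$ and $h_i=\mathbb Ea_i(0)$. Let $u_i$ be the probability that node $i$ is scheduled. Since $\sum_iu_i=M$,
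$$
J=\sum_i(w_ih_i+u_i)-M. \tag{1}
$$

We specify a network by *listing* some node–channel pairs. Every unlisted pair has $p_{ij}=1/4$. A *control node* has $p_{ij}=1$ on its listed pairs and is of one of two kinds.

- A node of *period* $T$ has weight $2/T^2$. It is *faulty* in a slot if it uses an unlisted pair, delivers at an age other than $T$, or misses at an age of at least $T$.
- A *flexible* node with *toll* $\pi\ge0$ has weight $1+\pi$. It is *faulty* in a slot if it uses an unlisted pair, or if it misses both this slot and the previous one.

**Lemma 2.** *Let $\nu$ be the probability that a control node is faulty in a slot of a stationary schedule. For the two kinds, respectively,*
$$
wh+u\ge\frac2T+\frac1{T^2}+\frac{\nu}{2T^2},\qquad
wh+u\ge(2+\pi)+\pi(1-m)+\frac\nu2 .
$$
*Equality holds when $\nu=0$.*

*Proof.* We have $u=m+\frac34\Pr(\text{the node uses an unlisted pair})$.

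For a node of period $T$, let $X$ be the length of a typical gap between deliveries. Then $m\mathbb EX=1$ and $h=m\mathbb E[X(X+1)/2]$, which gives
$$
wh+m=\frac2T+\frac1{T^2}+\frac{m\,\mathbb E(X-T)^2}{T^2}.
$$
Apart from uses of unlisted pairs, a gap with $X=T$ has no faulty slot. Any other gap has at most $|X-T|+1\le2(X-T)^2$ faulty slots. This proves the first bound.

For a flexible node, use $h\ge1+(1-m)+\Pr(\text{two consecutive misses})$, which is an equality when the last term vanishes. ∎

We call $2/T+1/T^2$ and $2+\pi$ the *base costs* of the two kinds.

Every network below is completed by *padding*. If it has $M_0$ channels, we add $M_0$ further channels and $2M_0$ *fillers*. Fillers are flexible nodes with toll zero that are listed on all channels. Suppose the other nodes use only the first $M_0$ channels. In each slot we leave out as many fillers as there are occupied channels, taking them in cyclic order, and the other fillers take the remaining channels. At most half of the fillers are left out in a slot, so none is ever faulty.

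## 5 AN EXACTLY SOLVABLE AGE COMPARATOR

In this section, we construct a subnetwork whose ages are unbounded, whose optimal decisions compare these ages, and whose optimal cost is rational.

A *comparator* has a factor $\lambda\in\{2,3,1/2,1/3\}$ and a small parameter $\eta>0$. Its nodes are a *blocker*, numbered $0$, and two *timers*, numbered $1$ and $2$. Their weights are
$$
w_0=1/3,\qquad w_1=12,\qquad w_2=12(1+1/\lambda)\in\{16,18,36,48\}.
$$
There is one shared channel $S$, and timer $i$ has two *private* channels $A_i$ and $B_i$. The listed pairs are
$$
p_{0S}=1/2,\qquad p_{iS}=1,\qquad p_{iA_i}=1-\eta,\qquad p_{iB_i}=1-2\eta\qquad(i=1,2).
$$
A private channel $c$ is *busy* when its timer uses it, and $x_c$ denotes the probability of this event. With $d_1=0$ and $d_2=1/2$, we attach to the private channels the tolls
$$
\pi_{A_i}=\eta\left(\tfrac52w_i+d_i\right),\qquad \pi_{B_i}=\eta(w_i+d_i).
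$$
Section 7 realizes these tolls through the AoI of control nodes.

The *clipped age* $\hat a_i$ of a timer evolves like its age, with one exception. Whenever $a_0$ goes from 2 to 3, a clipped age above 10 is lowered to 10. Thus $\hat a_i\le a_i$ always, and $\hat a_i\le a_0+7$ when $a_0\ge3$. The *bid* of timer $i$ is $\beta_i(\hat a_i)$, where
$$
\beta_i(a)=w_i\min\{a+5/2,\ 2a+1\}+d_i .
$$
The two bids are never equal, because only the first is an integer.

The *greedy assignment* is defined as follows.

- If $a_0\ge3$, the blocker uses $S$.
- If $a_0\le2$, the blocker is not scheduled, and the timer with the larger bid uses $S$.
- A timer that is not on $S$ uses $B_i$ if $\hat a_i=1$, and $A_i$ otherwise.

Any other assignment of the three nodes is a *deviation*.

Without deviations, clipping never acts. Indeed, when $a_0=2$, one timer has age 1. The other either has age at most 9 or has the larger bid, since $\beta_i(10)\ge150>\beta_j(1)$.

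**Lemma 3.** *There is an absolute constant $\eta_0>0$ with the following property. For every rational $0<\eta\le\eta_0$, one can compute a rational $\rho$ such that every stationary schedule satisfies*
$$
\sum_{i=0}^2(w_ih_i+u_i)+\sum_c\pi_cx_c\ \ge\ \rho+\frac\eta4\Pr(\text{deviation in slot }0). \tag{2}
$$
*Equality holds if there are no deviations.*

*Proof.* In this proof the state $a=(a_0,a_1,a_2)$ contains the clipped ages, $k^*$ is the greedy assignment, and $\eta\le1/4$. The letter $C$ and the $O(\cdot)$ terms denote absolute constants.

*Step 1: the blocker.* Put $V(1)=0$, $V(2)=13/12$ and $V(l)=(4l-1)/6$ for $l\ge3$. Let $p$ be the blocker's success probability, with $p=0$ if it is not scheduled, and define
$$
D_0=\frac{a_0}3+\mathbf 1\{\text{scheduled}\}+(1-p)V(a_0+1)-V(a_0)-\frac{17}{12}.
$$
The greedy action gives $D_0=0$. For $a_0\le2$, transmitting gives $D_0\ge1/12$. For $a_0\ge3$, not transmitting gives $(4a_0-9)/12$, and an unlisted pair gives $(4a_0+3)/24$. Hence every non-greedy action has $D_0\ge a_0/24$. By stationarity, $w_0h_0+u_0=17/12+\mathbb ED_0$.

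*Step 2: the timers.* Let $f_i$ be the probability that timer $i$ misses under assignment $k$. Let $R(a,k)$ be the sum over both timers of
$$
w_if_ia_i-\mathbf 1\{\text{not scheduled}\}+(\text{toll of its busy channel, if any}).
$$
This term equals:

- $0$ on $S$;
- $\eta(w_i(a_i+5/2)+d_i)$ on $A_i$;
- $\eta(w_i(2a_i+1)+d_i)$ on $B_i$;
- at least $\frac34w_ia_i$ in all other cases.

Stationarity gives $h_i\ge1+\mathbb E[f_ia_i]$, with equality if clipping never acts. So the timers and tolls contribute at least $w_1+w_2+2+\mathbb ER$ to (2).

We have $R(a,k^*)=\eta c(a)$, where $c(a)$ is the sum of the bids if $a_0\ge3$ and the smaller bid otherwise.

*Step 3: a potential.* Under the greedy assignment, the state reaches $(1,1,1)$ within three slots with probability at least $2^{-9}$, from any state. Let $\bar c$ be the stationary mean of $c$. Let $U(a)$ be the expected sum of $c-\bar c$ before the state reaches $(1,1,1)$ from $a$. Then $\bar c\le C$, $U\ge-C$, and
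$$
U(a)=c(a)-\bar c+\mathbb E_{k^*}U ,
$$
where $\mathbb E_kU$ is the mean of $U$ at the next state under assignment $k$.

If $a_0\le2$, the slots before $a_0$ reaches 3 cost $O(\min(a_1,a_2))$, and then both clipped ages are at most 10. If $a_0\ge3$, the timers evolve separately until the blocker succeeds, which takes an independent geometric time. Therefore
$$
U(a)=\mathbf 1\{a_0\ge3\}\big(U_1(a_1)+U_2(a_2)\big)+O(\min(a_1,a_2)),\qquad 0\le U_i(a_i)\le Ca_i . \tag{3}
$$
In particular, replacing $a_i$ by 1 changes $U$ by at most $Ca_i$, for $i=1,2$.

Set $\rho=17/12+w_1+w_2+2+\eta\bar c$ and
$$
D(a,k)=D_0+\big(R(a,k)-R(a,k^*)\big)+\eta\big(\mathbb E_kU-\mathbb E_{k^*}U\big).
$$
Since $U$ is integrable, stationarity shows that the left side of (2) is at least $\rho+\mathbb ED$. It equals $\rho$ if there are no deviations.

*Step 4: every deviation has $D\ge\eta/4$ for small $\eta$.*

First let $a_0\le2$. Then the greedy assignment of the timers minimizes $R$, and (3) gives $U\le C$ at every possible next state under $k^*$. Thus the last term of $D$ is at least $-C\eta$.

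- If the blocker deviates, then $D\ge1/24-C\eta$.
- If a timer is on none of its listed channels, moving it to its better private channel lowers $R$ by at least 3. Hence $D\ge3-C\eta$.
- Otherwise, the next state is $(a_0+1,1,1)$ with probability at least $1-4\eta$ under both assignments. The last term of $D$ is then at least $-C\eta^2$. Here the values of $R$ are multiples of $\eta/2$ and the minimizer is unique. Hence $D\ge\eta/2-C\eta^2$.

Now let $a_0\ge3$.

- If the blocker deviates, then $a_i\le a_0+7$ and (3) give $D\ge a_0/24-C\eta a_0$.
- Otherwise $S$ is occupied. A deviating timer changes $f_i$ by an amount $\Delta_i\ge\eta$ in absolute value. It raises $R$ by at least $3a_i\Delta_i$; for the choice between $A_i$ and $B_i$, this follows from $|a_i-3/2|\ge a_i/4$. By (3), it changes $\mathbb E_kU$ by at most $Ca_i\Delta_i$. Hence $D\ge(3-C\eta)\eta$.

*Step 5: $\bar c$ is rational.* Observed in the slots with $a_0=3$, the greedy chain has finitely many states. Start in one of them, and suppose the blocker transmits for $t$ slots. A timer then has age 1 with probability $x+y(-\eta)^t$, for rationals $x$ and $y$. From age 1 it grows to age $l\ge2$ with probability $2\eta^{l-1}$. From a larger age it fails $t$ times with probability $\eta^t$.

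The winner of $S$ is determined by linear inequalities in the ages. So the transition probabilities and mean cycle costs are finite rational combinations of absolutely convergent sums. Each sum runs over the integer points $(t,l_1,l_2)$ of a rational polyhedron, and its terms are an affine function times powers of rational numbers. Splitting these points into disjoint sets of the form $v_0+\mathbb Nv_1+\dots+\mathbb Nv_s$, with linearly independent $v_1,\dots,v_s$, reduces the sums to geometric series and their derivatives. Thus $\bar c$ is a computable rational number. ∎

## 6 CHECKING COMPUTATIONS IN THE CHANNEL NOISE

In this section, we show that a finite automaton can verify a computation by watching the private channels of several comparators.

A *machine* has a finite control and one register, which holds a positive integer $n$. In each step it reads its control state and $n\bmod6$, and it multiplies $n$ by a factor in $\{2,3,1/2,1/3\}$ that keeps $n$ an integer. It then either changes its control state or halts with an output bit. Such machines simulate two-counter machines, with the counters stored as the exponents of 2 and 3 [17]. We use two standard consequences.

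- **(M1)** It is undecidable whether a given machine halts on at least one input.
- **(M2)** There is a machine such that no total computable function agrees with its output on all inputs on which it halts.

Time is divided into *frames* of $F=100$ slots. We use 25 comparators. One, of any factor, is the *signal* comparator. The others are indexed by their factor $\lambda$, an offset $\alpha\in\{0,8\}$, and a group in $\{0,1,2\}$. The *trace* of a frame records the busy private channels in each of its slots.

For $t_1<t_2\le t_3-F$, a comparator shows a *duel* on $(t_1,t_2,t_3)$ if:

1. both timers are on their private channels in slots $t_1+1,\dots,t_3-1$;
2. timer $i$ is on $B_i$ in slot $t_i+1$ and on $A_i$ in slots $t_i+2,\dots,t_3-1$;
3. in slot $t_3$ one timer, the *winner*, is on neither of its private channels, and the other is on its $A$-channel.

**Lemma 4.** *Suppose the comparator does not deviate. The winner of a duel is the timer with the larger value of $\beta_i(t_3-t_i)$. Conversely, from any state at least three slots before $t_1$, the duel occurs with positive probability.*

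*Proof.* By condition 1, $a_0\ge3$ in slots $t_1+1,\dots,t_3-1$, so no clipping occurs after slot $t_1+1$ and up to slot $t_3$. In slot $t_3$ the loser $j$ has clipped age exactly $t_3-t_j$. The winner $i$ has clipped age at most $t_3-t_i$ and has the larger bid. Bids increase with age, which proves the first claim.

For the converse, let the blocker fail until it succeeds in slot $t_3-1$. Let timer $i$ succeed in slot $t_i$ and then fail through slot $t_3-1$. ∎

Suppose $T'-T=Fn$ and $T''-T'=Fn'$. In a duel on $(T-\alpha,T',T'')$, the first of the two values in Lemma 4 minus the second is
$$
F\cdot12(n-n'/\lambda)+12\alpha+\tfrac52(12-w_2)-\tfrac12 .
$$
The number $12(n-n'/\lambda)$ is an integer. The remaining terms sum to a number in $(-F,0)$ if $\alpha=0$, and in $(0,F)$ if $\alpha=8$. Therefore
$$
n'=\lambda n\iff\text{timer 2 wins for }\alpha=0\text{ and timer 1 wins for }\alpha=8. \tag{4}
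$$

The last slot of a frame is a *mark* if channel $A_1$ of the signal comparator is busy in it. A frame is *quiet* if no $A$-channel is busy in its last slot.

The *checker* of a machine is a deterministic automaton that reads one trace per frame.

- It has a single *idle* state, which it leaves at a mark $T_0$.
- Let $T_1,T_2,\dots$ be the following marks, and put $n_l=(T_{l+1}-T_l)/F$. At $T_1$ the checker starts the machine on input $n_0$, and from then on it is *running*.
- At $T_{l+2}$, let $\lambda$ be the factor that the machine applies to $n_l$. The checker tests that the two comparators of factor $\lambda$ in group $l\bmod3$ have shown duels on $(T_l-\alpha,T_{l+1},T_{l+2})$, with the winners in (4).
- If a test fails or a frame is quiet, the checker becomes idle.
- If a test succeeds and the machine halts in that step, the checker is *done* and displays the output. It becomes idle in the next frame.

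Finitely many states suffice. The checker stores the machine's control state, $l\bmod3$, the last two interval lengths modulo 6, and flags for the duels in progress.

The *ideal chain* has one step per frame. Its state $\omega$ consists of the checker state and the states of all comparators, which follow the greedy assignment. Let $\omega^\circ$ be the state in which the checker is idle and all ages are 1.

**Lemma 5.** *The ideal chain has a unique stationary law. Let $g$ be the stationary probability that the checker is done. Then $g>0$ if and only if the machine halts on some input. Moreover, there is a function $G$, bounded by an absolute constant, such that*
$$
G(\omega)+g=\mathbf 1\{\omega\text{ is done}\}+\mathbb E[G(\omega')\mid\omega], \tag{5}
$$
*where $\omega'$ is the next state.*

*Proof.* Suppose that in one frame all timers succeed, and all blockers fail except in the last slot. This frame is quiet and leads to $\omega^\circ$. It has probability at least $\theta=2^{-75F}$ from every state. So the chain converges geometrically to a unique stationary law. The function $G(\omega)=\sum_{n\ge0}(\Pr_\omega(\omega_n\text{ is done})-g)$ satisfies (5) and $|G|\le1/\theta$.

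If a done state is reachable from $\omega^\circ$, then Lemma 4 and (4) show that $n_0,n_1,\dots$ is a halting computation.

Conversely, take a halting computation and start from $\omega^\circ$. In the signal comparator, let the blocker and timer 2 fail whenever they can, so that no frame is quiet. Let timer 1 fail exactly in the slots that precede the desired marks. Produce the duels as in Lemma 4. Successive duels of the same comparator are at least $F-8$ slots apart, so these requirements are compatible. This finite sequence of outcomes has positive probability and ends in a done state. ∎

## 7 EMBEDDING THE CHECKER IN THE NETWORK

In this section, we implement the checker with control nodes. We first build a common clock and then use it to store variables.

### 7.1 Periodic Rules

A *guard* is a flexible node that is listed only on one new channel, its *home*. Its toll is zero unless stated otherwise. A guard that is not on its home is *away*. In the absence of faults, a guard misses exactly when it is away, and it is never away twice in a row.

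A *rule* is a pair $(\varphi,K)$ of a phase $\varphi\in\mathbb Z_F$ and a set $K$ of private channels and homes of guards. Rules of the same phase must have disjoint sets. When we put a guard in a rule, we mean its home.

For every pair of distinct phases that are not adjacent in the cycle $\mathbb Z_F$, we create an *orientation guard*. It has two rules, one for each of these phases, containing only that guard. Section 7.2 adds the other rules.

The rules are implemented by the following nodes.

- Each rule $(\varphi,K)$ has two *beacons* with label $\varphi$. A beacon has period $F$ and is listed only on a new home channel.
- Each rule has one *enforcer* of period 1. It is listed on $K$ and on the homes of the rule's two beacons.
- Each pair of beacons with different labels has a *synchronizer* of period $P$, listed on their two homes. Here $P$ is a prime larger than both $F$ and the number of synchronizers.

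**Lemma 6.** *(i) Consider an interval of at least $FP$ slots in which no control node is faulty. There is a logical time $\tau=\pm(t-t_0)$, unique modulo $F$, such that beacons with label $\varphi$ deliver exactly when $\tau\equiv\varphi$. In these slots, the enforcer of each rule $(\varphi,K)$ occupies a channel of $K$.*

*(ii) Conversely, suppose the guards and timers leave a channel of $K$ unused whenever $t\equiv\varphi$, for every rule $(\varphi,K)$. Then the beacons, enforcers and synchronizers can be scheduled without faults, apart from an initial transient.*

*Proof.* (i) Each beacon occupies its home on one residue class modulo $F$. Suppose two beacons with different labels had the same residue. By the Chinese remainder theorem, they and their synchronizer would deliver in a common slot, using only two channels. This is impossible. All $F$ labels occur, so each label has exactly one residue, and the map from labels to residues is a bijection.

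When both beacons of a rule deliver, its enforcer must use $K$. An orientation guard is never away twice in a row, so non-adjacent labels have non-adjacent residues. The bijection is therefore an automorphism of the cycle, that is, a rotation or a reflection.

(ii) Schedule the beacons according to their labels, and give the synchronizers distinct residues modulo $P$. The enforcers of the current phase take unused channels from their disjoint sets.

At most one synchronizer is due in a slot. At least one of its two beacons is not due, and it takes that beacon's home. Each remaining enforcer has two beacons that are not due, so it finds one of their homes free. ∎

### 7.2 Variables and Tolls

Frame $n$ consists of the logical slots $nF+1,\dots,nF+F$. It has the following variables, each with a *release slot*.

- For each private channel and each slot $t$ of the frame, there is a *report* with values "busy" and "free". It is released at $t$.
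- There is one *record* $(y_n,s_n,b_n)$, consisting of a trace, a checker state and a *guess* bit. It is released at $nF+F$.

The values are *consistent* if:

- $y_n$ agrees with each report of frame $n$;
- the checker moves from $s_{n-1}$ to $s_n$ on $y_n$;
- $b_n=b_{n-1}$ whenever $s_{n-1}$ is running.

Each of these conditions forbids certain pairs of values of two variables. A record is *winning* if $s_n$ is done with output $b_n$.

Each value of a variable released at $t$ is represented by a *wire*. This is a sequence of new guards with associated slots $c_1=t+1,c_2,c_3,\dots$, called *centers*. They satisfy $c_l\ge t+1$ and $|c_{l+1}-c_l|=1$. In slot $c_{l+1}$ we place a rule containing guards $l$ and $l+1$.

If $c_{l+1}=c_l+1$, then guard $l$ is available for one more rule in slot $c_l-1$. We call it a *tap* in that slot. By letting the centers move back and forth, a wire can provide any finite number of taps in any slots from $t$ on.

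We add the following rules, using each tap only once.

1. For each variable, one rule in the slot after its release contains the first guards of all its wires.
2. For each forbidden pair of values in the conditions for frame $n$, one rule in slot $nF+F$ contains a tap of each value.
3. For the report on channel $c$ and slot $t$, one rule in slot $t$ contains $c$ and a tap of the value "free".
4. The value "busy" of each report on $c$ gets a new guard with toll $\pi_c$. Each non-winning value of the record gets a new guard with toll $\varepsilon$. For each such *toll guard*, one rule in slot $nF+F$ contains it and a tap of its value.

All rules repeat with period $F$, and the same guards serve every frame. A wire guard appears only at its center and the two adjacent slots, at most once in each. So rules of the same phase are disjoint. Finally, we pad the network. This completes the construction, apart from the choice of $\eta$ and $\varepsilon$.

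**Lemma 7.** *(i) In an interval as in Lemma 6(i), consider the variables released at least $3F$ slots from its ends. Decode each one as its first value, in a fixed order, whose first guard is away at its center. Such a value exists, and the decoded values are consistent. Every busy channel is reported busy. The toll guard of each decoded value, if it has one, misses the last slot of the frame.*

*(ii) Conversely, suppose consistent values with true reports are chosen by the start of their release slots, and the comparator nodes use only listed pairs. Then the control nodes can be scheduled without faults, apart from an initial transient. Each toll guard misses once in every frame in which its value is chosen, and at no other time.*

*Proof.* (i) By rule 1, the first guard of some wire is away at its center. It is then home in both adjacent slots, so the next guard is away at its center. By induction, all taps of this wire are home. Rules 2–4 now give the three claims.

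(ii) Make each guard of a chosen value away only at its center. Make each guard of any other value away only in the two slots adjacent to its center. Make orientation guards away in their two phases, and toll guards away as stated. No guard misses twice in a row, and every rule has an unused channel. No decision about a variable is needed before its release slot. Lemma 6(ii) and the padding complete the schedule. ∎

## 8 UNDECIDABILITY OF WEIGHTED AoI MINIMIZATION

We can now determine the optimum of the network over all policies.

**Theorem 1.** *From any machine, one can compute rational $\eta,\varepsilon>0$ and a rational $r$ such that the network of Section 7 has*
$$
J^*=r-\varepsilon g/F .
$$
*If $g>0$, then in every stationary schedule with cost $J^*$ the following hold almost surely: there are no faults or deviations, logical time runs forward, all reports are true, and every done record is winning.*

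*Proof.* Let $r_0$ be the sum of the base costs of all control nodes and the constants $\rho$ of all comparators, minus $M$. Put $r=r_0+\varepsilon/F$.

*Achievability.* Run the comparators greedily and report truthfully. When the checker starts running on input $n_0$, guess the machine's output on $n_0$ if it halts, and guess 0 otherwise. Reset the guess to 0 when it is no longer constrained. Schedule the control nodes by Lemma 7(ii). The ideal chain regenerates, so all long-run averages exist.

Lemmas 2 and 3 hold with equality. The misses of the toll guards of channel $c$ contribute exactly $\pi_cx_c$, which is the term on the left of (2). A fraction $1-g$ of the records are not winning. Hence $J=r_0+\varepsilon(1-g)/F$.

*Lower bound.* By Lemma 1, it suffices to consider a stationary schedule. Put $W=2FP$, and call a slot *sound* if no control node is faulty within distance $W$ of it. Define:

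- $\Phi_1$, the probability that some control node is faulty in slot 0;
- $\Phi_2$, the probability that some comparator deviates in slot 0;
- $\Phi_3$, the probability that slot 0 is sound and has a false decoded report.

We call these three events *errors* and write $\Phi=\Phi_1+\Phi_2+\Phi_3$. The probability of an error within distance $3W$ of a given slot is at most $(6W+1)\Phi$. From now on, $C$ denotes constants that can be computed from the machine and do not depend on $\eta$ or $\varepsilon$.

Let $\ell_c$ be the total miss rate of the toll guards of channel $c$, and let $\ell$ be the total miss rate of the toll guards of records. Equation (1) and Lemmas 2 and 3 give
$$
J\ge r_0+\frac{\Phi_1}{2P^2}+\frac\eta4\Phi_2+\sum_c\pi_c(\ell_c-x_c)+\varepsilon\ell . \tag{6}
$$

By Lemma 7, each report "busy" in a sound slot causes a miss of a toll guard within distance $F$. Nearby sound slots have the same logical time, so distinct reports cause distinct misses. Also, every busy channel in a sound slot is reported busy. Since $\eta\le\pi_c\le C\eta$, stationarity yields
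$$
\sum_c\pi_c(\ell_c-x_c)\ge\eta\Phi_3-C\eta\Phi_1 . \tag{7}
$$

Let $q_{\rm win}$ be the probability that slot 0 is sound and ends a logical frame with a winning record. Define $q_{\rm done}\ge q_{\rm win}$ in the same way for done records. Among $F$ consecutive sound slots, exactly one ends a frame. Hence
$$
\ell\ge1/F-C\Phi_1-q_{\rm win}. \tag{8}
$$

It remains to bound $q_{\rm done}$. Suppose first that logical time runs backward. A done record requires the end of a duel in the last two logical slots of its frame. In real time, some timer is then reported on neither private channel in one slot and on its $A$-channel in the next. Without errors, this timer uses $S$ in the first slot and has age 1 in the second, so it cannot be on its $A$-channel. Thus backward frames contribute at most $C\Phi$ to $q_{\rm done}$.

For forward frames, let $E_t$ be the event that:

- no control node is faulty in $[t-W,t]$;
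- logical time runs forward on this interval;
- slot $t$ ends a frame.

At most one of $E_1,\dots,E_F$ occurs, so $\Pr(E_0)\le1/F$.

On $E_t$, define a state $\omega_t$ of the ideal chain as follows. Its comparator states are those at the start of slot $t+1$. Its checker state is obtained from the decoded record of the previous frame and the true trace of the frame ending at $t$. Both $E_t$ and $\omega_t$ are determined by the history through slot $t$.

On $E_0$, run one step of the ideal chain from $\omega_0$. Use the actual channel outcomes before the first deviation, and fresh randomness from then on. Call the result $\tilde\omega$. Given the history through slot 0, it has the ideal transition law. So (5) gives
$$
\Pr(E_0,\ \omega_0\text{ done})-g\Pr(E_0)
=\mathbb E\big[\mathbf 1_{E_0}\big(G(\omega_0)-G(\tilde\omega)\big)\big]. \tag{9}
$$

Suppose there is no error within distance $3W$ of slot 0. Then $E_0$ holds exactly when $E_F$ does. When they hold, Lemma 7 shows that the checker state of $\omega_0$ is the decoded one, and hence that $\tilde\omega=\omega_F$.

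Stationarity gives $\mathbb E[\mathbf 1_{E_0}G(\omega_0)]=\mathbb E[\mathbf 1_{E_F}G(\omega_F)]$. Since $G$ is bounded, the right side of (9) is at most $C\Phi$. Consequently,
$$
q_{\rm win}\le q_{\rm done}\le g\Pr(E_0)+C\Phi\le g/F+C\Phi . \tag{10}
$$

Combining (6), (7), (8) and (10), we obtain, for a computable integer $C$,
$$
J\ge r-\frac{\varepsilon g}F+\Big(\frac1{2P^2}-C\eta\Big)\Phi_1+\frac\eta4\Phi_2+\eta\Phi_3-C\varepsilon\Phi .
$$
Choose a rational $\eta\le\eta_0$ with $(C+1)\eta\le1/(2P^2)$, and set $\varepsilon=\eta/(8C)$. Then
$$
J\ge r-\varepsilon g/F+\eta\Phi/8 ,
$$
which proves the formula for $J^*$.

If $J=J^*$, then $\Phi=0$, and (6)–(8) give $q_{\rm win}\ge g/F$. So every inequality in (10) is an equality. For $g>0$, this means that $\Pr(E_0)=1/F$ and $q_{\rm win}=q_{\rm done}$, which are the remaining claims. ∎

**Theorem 2.** *Given $N$, $M$, rational $p_{ij}\in[1/4,1]$, rational weights $w_i>0$ and a rational $r$, it is undecidable whether $J^*<r$. This remains true if the input also includes a computable policy of cost exactly $r$.*

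*Proof.* Take a machine and change all its outputs to 0. By Theorem 1 and Lemma 5, $J^*<r$ if and only if the machine halts on some input. This is undecidable by (M1).

In the policy from the achievability proof, replace the guess by the constant 1. The resulting policy is computable and never wins, so its cost is $r$. ∎

The first stage of TSDM is an optimization problem given by polynomial inequalities and square roots. Theorem 2 rules out every exact version of such a stage.

**Corollary 1.** *No algorithm constructs, for every network with rational data, a set $\mathcal H\subseteq\mathbb R^N$ that satisfies $\inf_{h\in\mathcal H}\sum_iw_ih_i=J^*$ and is defined by finitely many polynomial inequalities with rational coefficients and auxiliary real variables.*

*Proof.* The statement $J^*<r$ would be a first-order sentence over the reals. Such sentences are decidable [19]. ∎

We next turn from the optimal value to the optimal policy.

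**Theorem 3.** *There is a fixed network, with rational weights and rational $p_{ij}\in[1/4,1]$, in which no computable age-based policy is optimal.*

*Proof.* Apply Theorem 1 to the machine in (M2), for which $g>0$. Suppose a computable map $\kappa$ is optimal. Lemma 1 gives a stationary schedule that follows $\kappa$ and has cost $J^*$. This schedule has all the properties in Theorem 1. Fix an age vector $a^\circ$ of the whole network that occurs with positive probability at the start of a frame with ideal state $\omega^\circ$.

Given $n_0$, simulate $\kappa$ from $a^\circ$. Let all transmissions of control nodes succeed. Give the comparators the outcomes from the proof of Lemma 5 for input $n_0$, through slot $T_1$. These outcomes depend only on the first two steps of the machine, so they are computable whether or not it halts. Decode the record from the matching in slot $T_1+1$, and let $b(n_0)$ be its guess.

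The simulated history has positive probability in the stationary schedule. So the decoding succeeds, and $b$ is a total computable function.

If the machine halts on $n_0$, this history continues to a done record with positive probability. The guess cannot change while the checker is running, and every done record is winning. Hence $b(n_0)$ equals the machine's output. This contradicts (M2). ∎

Theorem 3 concerns time-invariant policies. It does not exclude a policy that simulates the machine for longer and longer as time passes.

## 9 HARDNESS OF APPROXIMATION

The previous section concerns exact optimality. We now show that the synchronizers of Section 7 also produce a constant gap.

We use the gap form of graph coloring [20, 21]. There are constants $B\ge2$ and $\gamma>0$ such that, for graphs of maximum degree $B$, it is NP-hard to distinguish two cases:

- the graph is 3-colorable;
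- every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that, with $N$ and $M$ in the input, it is NP-hard to approximate $J^*$ within a factor $1+\varepsilon_0$. This holds even if $p_{ij}\in\{1/4,1\}$ and the weights take three fixed values. The same hardness holds for Example 2 with a fixed $L$.*

*Proof.* Take a graph with $n$ vertices, edge set $\mathcal E$ and no isolated vertices. Fix a prime $P>2B$.

Each vertex becomes a node of period 3, listed on its own home channel. Each edge becomes a node of period $P$, listed on the homes of its two endpoints. We pad the network, so that $M=2n$. Let $J_0$ be the sum of all base costs minus $M$. Then $J_0\le3n+|\mathcal E|\le7|\mathcal E|$. By (1) and Lemma 2, every stationary schedule satisfies
$$
J\ge J_0+\frac1{2P^2}\,\mathbb E[\text{number of faulty nodes in slot }0]. \tag{11}
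$$

Suppose the graph is 3-colorable. Serve each vertex on the residue class modulo 3 given by its color. Greedily give the edges residues modulo $P$ so that adjacent edges differ. Whenever an edge is due, one of its endpoints is not due, and the edge takes that home. After an initial transient no node is faulty, so $J^*=J_0$.

Now suppose the second case holds, and consider a window of $3P$ slots. A vertex with no fault in the window delivers on one residue class modulo 3, which we take as its color. Color the other vertices arbitrarily. By the Chinese remainder theorem, an edge can be monochromatic only if it or one of its endpoints has a fault in the window.

Hence at least $\gamma|\mathcal E|/B$ nodes have a fault in every such window. By (11),
$$
J\ge J_0+\frac{\gamma|\mathcal E|}{6BP^3}\ge\Big(1+\frac{\gamma}{42BP^3}\Big)J_0 . \tag{12}
$$
Together with Lemma 1, this proves the claim for $J^*$.

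For Example 2, use the same network with $L=P^2$. Set $q_i=1/3$ for vertices and $q_i=1/P$ for edges. Give the fillers a common target such that $\sum_iq_i=M$; this target is at least $1/2$.

A node misses $l$ given consecutive slots with probability at least $1-lm_i$. Therefore
$$
h_i\ge\psi(m_i):=\sum_{l\ge0}(1-lm_i)^+ .
$$
Put $e_i=\psi(q_i)$. Then $\sum_iw_ie_i=J_0$ and $\sum_ie_i\le7P|\mathcal E|$. In the colorable case, the schedule above has cost $\sum_ie_i$.

The function $\psi$ is nonincreasing, and it is $P^2$-Lipschitz on $[1/P,1]$. Also $\sum_im_i\le M=\sum_iq_i$. So every stationary schedule satisfies
$$
\sum_i(e_i-h_i)^+\le L\sum_i(m_i-q_i)^+\le L\sum_i(q_i-m_i)^+ .
$$
Since $w_i\le1$, it follows that
$$
\sum_i\big(h_i+L(q_i-m_i)^+\big)-\sum_ie_i\ \ge\ \sum_i(h_i-e_i)^+\ \ge\ J-J_0 .
$$
In the second case, (12) again gives a constant relative gap. ∎

## 10 CONCLUSIONS

For heterogeneous multichannel networks of arbitrary size, weighted AoI minimization is undecidable and APX-hard, although it has no side constraints. There is also a fixed network with no computable optimal age-based policy. A refinement of the second-order framework by finitely many moments therefore cannot be exact for all networks, and unless P = NP, no polynomial-time method approximates the optimum to every fixed accuracy.

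The constructions use many channels and success probabilities that depend on both the node and the channel. They do not settle single-channel or node-homogeneous systems. Theorem 2 treats the strict comparison $J^*<r$, and we leave the comparison $J^*\le r$ open. Finally, the constant $\varepsilon_0$ is small, and the best polynomial-time approximation factor between $1+\varepsilon_0$ and 2 is not determined here.
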